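# SUBMODULAR MAXIMIZATION WITH PREDICTIONS: WHAT IT COSTS TO BEAT GREEDY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm must choose $K$ of $n$ elements to maximize a monotone submodular function, but it can query only a surrogate whose marginal gains are wrong by a factor of up to $\eta$. Greedy on the surrogate has a known exact ratio $\rho_K(\eta)$. This ratio was shown to be optimal among deterministic algorithms that make $nK$ queries of size at most $K$, provided $n\ge K^4$. We determine how far that optimality extends. For $1<\eta<K$, beating $\rho_K(\eta)$ deterministically takes $\Theta_\eta(n^2/K)$ queries, whatever their size. In particular, at fixed error the ground-set threshold drops from $K^4$ to $O(K^2)$. Reaching $1/\eta$, the ratio of exhaustive search, takes $\Theta(n^{\lceil K/\eta\rceil})$ queries at fixed $K$. Below a quadratic budget, neither randomness nor large queries help alone, but together they beat greedy, and we determine the exact ratio they reach. We also determine greedy's exact ratio when the surrogate is submodular.

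## 1 INTRODUCTION

Subset selection is often carried out on a learned model of the objective, because the objective itself is unavailable until the set has been chosen. If the model is accurate only on function values, polynomially many queries guarantee no constant fraction of the optimum (Horel & Singer, 2016; Hassidim & Singer, 2017). Accuracy on marginal gains is more useful. If every gain is predicted within a factor $\eta$, greedy keeps a $1-e^{-1/\eta}$ fraction (Goundan & Schulz, 2007).

Anonymous (2026) made this guarantee exact. *Predictive greedy*, that is, greedy run on the surrogate, has an explicit ratio $\rho_K(\eta)$, while unlimited queries give the *information price* $1/\eta$. That paper proves that no deterministic algorithm improves on $\rho_K(\eta)$ under three restrictions: the budget is $nK$, every query has at most $K$ elements, and $n\ge K^4$. It leaves open the ground-set threshold, the value for large queries and for randomized algorithms, and the ratio under a submodular surrogate. We ask:

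*How many queries does it take to beat predictive greedy, and how many to reach the information price?*

Our lower bounds use the fact that a deterministic algorithm commits to its output before the objective is chosen. The elements it leaves out can therefore be made more valuable than those it selects. This slack lets the surrogate conceal many optimal elements inside a large query, so that a large query is worth only a constant number of pair queries. A randomized algorithm escapes this adversary by sampling its output and its large queries from one distribution. Our guarantees rest on a single observation: the objective minus a suitable multiple of the surrogate is a monotone function with small increments.

**Technical contributions.** Table 1 compares the results. The main one is Theorem 1, whose budget is tight up to a constant by Theorem 2.

Table 1: Results for $1<\eta<K$. The constant $C$ depends only on $\eta$.

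| | Anonymous (2026) | This paper |
|---|---|---|
| Budget within which $\rho_K$ is optimal (deterministic) | $nK$ | $n^2/(CK)$, tight (Theorems 1, 2) |
| Query size allowed | at most $K$ | arbitrary (Theorem 1) |
| Sufficient ground set at budget $nK$ | $K^4$ | $CK^2$ (Corollary 1) |
| Queries to attain $1/\eta$ | $\binom nK$ suffice | $\Theta(n^{\lceil K/\eta\rceil})$ (Theorem 3) |
| Randomized, large queries | bounds at linear budgets | exact value below $n^2$ (Theorem 4) |
| Greedy on a submodular surrogate | bounds | exact value (Theorem 5) |

## 2 MODEL AND PRELIMINARIES

The ground set $N$ has $n\ge K\ge2$ elements. The objective $f$ is monotone and submodular with $f(\emptyset)=0$, and $O$ is an optimal $K$-set with $f(O)>0$. We write $S+e=S\cup\{e\}$, $f(A\mid S)=f(S\cup A)-f(S)$ and $\alpha=1/\eta$.

**Definition 1 (Surrogate).** *A set function $g$ with $g(\emptyset)=0$ is a surrogate of error $\eta$ if*
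$$\alpha\, g(e\mid S)\le f(e\mid S)\le g(e\mid S)\qquad\text{for all }S\text{ and }e.\tag{1}$$

This is the two-sided band of Anonymous (2026) after rescaling the surrogate. Our algorithms are invariant under that rescaling, and they may depend on $K$ and $\eta$. The surrogate need not be submodular. An algorithm queries values of $g$ and returns a set $T$ with $|T|\le K$. Its *ratio* is the infimum of $\mathbb E f(T)/f(O)$ over instances on $n$ elements. Query budgets hold in the worst case.

Put $q=(K-1)/(K-1+\alpha)$. Theorem 1 of Anonymous (2026) states that for $n\ge2K$, under adversarial ties, predictive greedy has ratio
$$\rho_K(\eta)=\min_{0\le i<K}\Big\{1-q^i\Big(1-\frac{\alpha(K-i)}K\Big)\Big\}.$$
Proposition 3 there states that no deterministic algorithm has ratio above $\alpha$ when $n\ge2K$. For $\eta\ge K$ the two values coincide. For $1<\eta<K$ we have $\rho_K<\alpha$, and with the notation $m=\lfloor\eta\rfloor$, $j=K-m$, $Q=q^j$, used throughout,
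$$K(1-\rho_K)=Q(K-\alpha m).\tag{2}$$

**Lemma 1 (Surplus).** *Let $v=f-\alpha g$. Then $0\le v(A\mid S)\le(1-\alpha)f(A\mid S)$ for all $A$ and $S$.*

*Proof.* Sum (1) along a chain from $S$ to $S\cup A$. □

### RELATED WORK

Three lines of work bear on ours. The first gives exact ratios at fixed $K$. With an exact oracle, Nemhauser & Wolsey (1978) show that partial enumeration followed by greedy is optimal at each polynomial degree. Hiding the optimum behind a function of $|S|$ is their idea. Anonymous (2026), the closest work, carries it over to surrogates. On the union of the output and the optimum, our main hard objective is the one in its Lemma 15. Our randomized instances generalize the linear "plateau" of its Lemma 20.

The second line proves hardness as $K$ grows, through symmetry (Vondrák, 2013) and for objectives with weakly diminishing returns (Harshaw et al., 2019; Pedramfar & Aggarwal, 2027). Jiang et al. (2026) prove a superlinear deterministic bound for attaining $1-1/e$. In these works the queried function is the objective, and the results do not determine the ratios at fixed $K$ studied here.

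The third line is local search on an auxiliary potential (Filmus & Ward, 2012), which our randomized algorithm follows. We also use the deletion method and Turán's construction (see Alon & Spencer, 2016), and an extension formula modelled on McShane (1934).

## 3 THEORY

Sections 3.1 and 3.2 locate the budget at which greedy stops being optimal. Section 3.3 locates the budget at which the information price is reached. Sections 3.4 and 3.5 treat randomization and submodular surrogates.

### 3.1 PREDICTIVE GREEDY IS OPTIMAL UP TO ORDER $n^2/K$ QUERIES

**Theorem 1 (Optimality for queries of any size).** *For every $\eta>1$ there is $C=C(\eta)$ with the following property. For all $K\ge2$ and $n\ge CK$, every deterministic algorithm that makes at most $n^2/(CK)$ queries, on sets of arbitrary size, has ratio at most $\rho_K(\eta)$. The statement also holds with $C=270K^2$, uniformly in $\eta>1$.*

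*Proof sketch.* Run the algorithm against a function $h(|S|)$, which fixes its queries and its output $T$. For any $K$-set $O$ disjoint from $T$, we build an instance with $f(T)\le\rho_Kf(O)$. Its surrogate equals $h(|S|)$ unless $S$ contains at least two elements of $O$ *and* they form a constant fraction of $S\setminus T$. For a random set of about $2K$ elements, each query has probability $O_\eta(K^2/n^2)$ of being exceptional, regardless of its size. Deleting at most $K$ elements removes all exceptions. Appendix A has the proof. □

For $cnK$ queries of arbitrary size and $K\ge3$, Proposition 8 of Anonymous (2026) places the limiting deterministic ratio between $\rho_K$ and a larger constant $W_K$. Theorem 1 shows that it equals $\rho_K$.

### 3.2 ORDER $n^2/K$ QUERIES BEAT GREEDY

**Theorem 2 (The budget is tight).** *Let $1<\eta<K$. There is $\delta=\delta(K,\eta)>0$ such that, for every $n$, some deterministic algorithm has ratio at least $\rho_K(\eta)+\delta$ using at most*
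$$nK-\binom K2+\frac{n^2}{2(K-1)}$$
*queries, each of size at most $K$.*

*Proof sketch.* Split $N$ into $K-1$ parts and query every pair inside a part. One of these pairs lies in $O$. When choosing the first element, give a small bonus to elements that have a good partner, and then continue greedily. Appendix B shows that the worst case of greedy cannot occur. □

**Corollary 1 (The ground-set threshold).** *Let $1<\eta<K$ and $B\ge1$. Let $n_0\ge K$ be the least integer from which on no deterministic algorithm with $BnK$ queries beats $\rho_K(\eta)$. Whether or not query sizes are capped at $K$,*
$$\max\{(K-1)\sqrt K,\ 2(B-1)K(K-1)\}<n_0\le\lceil BC(\eta)K^2\rceil .$$

*Proof.* Compare $BnK$ with the budgets of Theorems 1 and 2. □

At fixed error, the threshold therefore does not grow like $K^4$. It is $\Theta(K^2)$ for every fixed $B>1$.

### 3.3 THE INFORMATION PRICE TAKES $n^{\lceil K/\eta\rceil}$ QUERIES

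**Theorem 3 (Query complexity of $1/\eta$).** *Let $1<\eta<K$ and $\tau=\lceil K/\eta\rceil$.*

*(i) Choosing a $\tau$-set of largest predicted value and completing it greedily has ratio at least $1/\eta$. It uses at most $\binom n\tau+nK$ queries.*

*(ii) There are $c,\delta>0$, depending on $K$ and $\eta$, such that for large $n$ every deterministic algorithm with at most $cn^\tau$ queries of any size has ratio at most $1/\eta-\delta$.*

*Proof of (i).* By submodularity, some $\tau$-set $A\subseteq O$ has $f(A)\ge\tau f(O)/K$. Let $T$ be the output and put $\lambda=f(A\mid T)/\tau\le f(A)/\tau$. Each greedy step has predicted gain at least $\max_{o\in A}f(o\mid T)\ge\lambda$, so $g(T)\ge g(A)+(K-\tau)\lambda$. Lemma 1 gives
$$v(T)\ge v(T\cup A)-(1-\alpha)\tau\lambda\ge v(A)-(1-\alpha)\tau\lambda.$$
Since $\tau\ge\alpha K$,
$$f(T)=\alpha g(T)+v(T)\ge f(A)-(\tau-\alpha K)\lambda\ge\alpha Kf(A)/\tau\ge\alpha f(O).\qquad\square$$

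Part (ii) perturbs a modular instance and is proved in Appendix C.

### 3.4 RANDOMNESS AND LARGE QUERIES HELP ONLY TOGETHER

Let $\Gamma$ be geometric with $\Pr[\Gamma=i]=\alpha(1-\alpha)^{i-1}$ for $i\ge1$, so that $\mathbb E\Gamma=\eta$. Put $\chi(s)=\mathbb E(s-\Gamma)_+$ and
$$\sigma_K(\eta)=\inf_{\substack{0\le u\le1\\ t>K}}\ \max_{0\le i<K}\Big\{1+u\Big(\alpha-\frac1K\Big)-\frac{(K-1)(t-K)\big(u+(1-u)q^i\big)}{K\,\chi(t-i)}\Big\}.$$

**Theorem 4 (The randomized price).** *Fix $1<\eta<K$.*

*(i) For every $\delta>0$, some randomized algorithm with $O_{K,\eta,\delta}(n)$ queries has ratio at least $\sigma_K(\eta)-\delta$.*

*(ii) Every randomized algorithm with $o(n^2)$ queries has ratio at most $\sigma_K(\eta)+o(1)$. If its queries have size at most $K$, its ratio is at most $\rho_K(\eta)+o(1)$.*

*(iii) $\sigma_K(\eta)>\rho_K(\eta)$.*

*Proof sketch.* The algorithm finds a distribution on $N$ that is nearly stationary for a potential, and it outputs $K$ samples. Stationarity supplies a weighted form of greedy's inequalities at many sample sizes, including sizes above $K$. Sampling adds a constraint that a deterministic run lacks: the expected value is concave in the number of samples. These constraints have optimum $\sigma_K$, and their extremal solutions yield hard instances (Appendix D). □

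**Example.** Let $K=3$ and $\eta=3/2$. For budgets that are superlinear and subquadratic in $n$, the deterministic price is $9/16=522/928$ and the randomized price is $523/928$ (Appendix D.4). With $O(n^2)$ queries the deterministic price jumps to $2/3$.

### 3.5 GREEDY'S EXACT PRICE ON A SUBMODULAR SURROGATE

**Theorem 5 (Submodular surrogates).** *Let $\eta\ge1$, $n\ge2K$ and $r=1-1/K$. Over instances with submodular $g$, under adversarial ties, predictive greedy has ratio exactly*
$$w=\min_{0\le i<K}w_i,\qquad w_i=\frac{1-ir^i/K}{1+(\eta-1)r^i}.$$

*Proof.* For each $i$, Lemma 12 of Anonymous (2026) gives an instance with a submodular surrogate on which greedy obtains $w_i$. We prove the matching guarantee.

Let $\pi$ be the last predicted gain, which is also the smallest, and put $u=K\pi/g(O)$. After $i$ steps, greedy has predicted value at least $(1-r^i)g(O)$ (Nemhauser et al., 1978). Hence
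$$g(T)/g(O)\ge 1-r^i+(K-i)u/K\qquad(0\le i\le K).$$
For a suitable $i$, the right side is at least $w(1+(\eta-1)u)$:

- If $u\ge1$, take $i=0$ and use $w\le w_0=\alpha$.
- If $r^i\le u\le r^{i-1}$ with $1\le i<K$, both sides are affine in $u$. At the endpoints the inequality reads $w_i\ge w$ and $w_{i-1}\ge w$.
- If $u\le r^{K-1}$, take $i=K$ and use $1-r^K=w_{K-1}(1+(\eta-1)r^{K-1})$.

Lemma 1 and $f(O\mid T)\le K\pi$ give $v(O)\le v(T)+(1-\alpha)K\pi$. Since $w\le1$ and $v(T)\ge0$,
$$f(T)=\alpha g(T)+v(T)\ge w\big(\alpha g(O)+(1-\alpha)K\pi+v(T)\big)\ge wf(O).\qquad\square$$

## 4 CONCLUSION

Predictive greedy remains the best deterministic algorithm far beyond its own budget. Its optimality survives queries of any size and ends at order $n^2/K$ queries. At order $n^{\lceil K/\eta\rceil}$ queries, only the information price remains. Randomized algorithms with large queries have a strictly better exact ratio at subquadratic budgets.

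**Limitations and open questions.** The constant $C(\eta)$ is not optimized, so the new threshold improves on $K^4$ only when $K$ is large in terms of $\eta$. At a budget of exactly $nK$, the order of the threshold is located only between $K^{3/2}$ and $K^2$. The algorithm of Theorem 4 is linear in $n$, but it may use many more than $nK$ queries. The exact ratios at budgets between $n^2$ and $n^{\lceil K/\eta\rceil}$ remain open.

## A PROOFS FOR SECTION 3.1: QUERIES OF ANY SIZE

Throughout the appendices $1<\eta<K$. For $\eta\ge K$, Theorem 1 follows from the information price. Notation introduced inside a construction is local to it.

### A.1 Count functions and the extension lemma

Our instances are functions of a count vector $(x,y,z)$ in a box of nonnegative integer vectors, possibly unbounded. The *level* of a point is $s=x+y+z$. An *edge* raises one coordinate by one, and its level is that of its lower end.

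Call $F$ *admissible* if $F(0)=0$, $F$ is nondecreasing, and all its second differences, pure and mixed, are nonpositive. Its increments are then nonincreasing in every coordinate, so $F$ defines a monotone submodular set function.

Call $P$ a *residual* if $P(0)-P$ is admissible. We write $X_P,Y_P,Z_P$ for the decrements of $P$ in the three directions. Sums of residuals and products of nonnegative residuals are residuals. So is the maximum of a residual and a constant.

**Lemma 2 (Extension).** *Let $F$ be admissible and let $\mathcal C=\{y\le y^*(z)\}$, where $y^*\ge0$ is nondecreasing. Let $p_0\ge p_1\ge\dots\ge0$ and $h(s)=\sum_{i<s}p_i$. Suppose that every edge of level $s$ inside $\mathcal C$ satisfies*
$$\alpha p_s\le\Delta F\le p_s.\tag{3}$$
*Then some function $G$ satisfies $\alpha\Delta G\le\Delta F\le\Delta G$ on all edges and equals $h(x+y+z)$ on $\mathcal C$.*

*Proof.* Write $|a|$ for the level of $a$ and $\vee$ for the coordinatewise maximum. Define
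$$G(a)=F(a)+\inf_{c\in\mathcal C}\big[h(|c|)-\eta F(c)+(\eta-1)F(a\vee c)\big].$$
If $a,c\in\mathcal C$, then $a\vee c\in\mathcal C$. It can be reached from either point by an increasing path in $\mathcal C$, by raising $y$ last. So (3) gives
$$h(|c|)+\eta\big(F(a\vee c)-F(c)\big)\ge h(|a\vee c|)\ge h(|a|)+F(a\vee c)-F(a).$$
Thus $G(a)\ge h(|a|)$, and $c=a$ gives equality.

Along any edge, admissibility puts the increment of $a\mapsto F(a\vee c)$ in $[0,\Delta F]$. Hence $G$ is finite everywhere and $\Delta F\le\Delta G\le\eta\Delta F$. □

Note that $\Delta G=0$ wherever $\Delta F=0$. Also, $h(|S|)$ is monotone submodular, so it is a legal oracle. If a surrogate agrees with it on all queries that a deterministic algorithm makes against it, then by induction the two runs coincide.

In the rest of this appendix, $T$ and $O$ are disjoint $K$-sets, and
$$x=|S\cap T|,\qquad y=|S\cap O|,\qquad z=|S\setminus(T\cup O)|.$$
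In a hard instance we only need $f(O)$ to be a lower bound on the optimum.

**Lemma 3 (The hard family).** *There are $F,G,h$ as in Lemma 2 with $F(0,K,0)=K$ and $F(K,0,0)\le K\rho_K$ such that*
$$G(x,y,z)=h(x+y+z)\quad\text{unless}\quad y\ge2\ \text{ and }\ y+z\le by.$$
*One may take $b=3K/2$. One may also take a value $b=b(\eta)\ge1$ that does not depend on $K$.*

Appendix A.2 proves the first claim. Appendix A.3 proves the second for $K\ge K_0(\eta)$, and the first claim covers the remaining $K$.

### A.2 A family for every $K$

Let $p_s=q^{\min(s,j)}$ for $s\le2K-2$, let $p_{2K-1}=Q(1-\alpha m)$, and let $p_s=0$ afterwards. The sequences $H(s)=\sum_{i\ge s}p_i$ and $e_w=(q^w-Q)_+$ are convex and nonincreasing. From (2) and $\alpha q^{i+1}=(K-1)(q^i-q^{i+1})$ we get
$$H(K)=K(1-\rho_K),\qquad \alpha H(w+1)+(1-\alpha)H(K+1)=(K-1)q^w\quad(w\le j).\tag{4}$$
With $w=x+z$, define
$$P(x,y,z)=\alpha H(w+y)+(1-\alpha)H(K+z+y)+(1-\alpha)(1-y)e_w\qquad(y\le1),$$
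and $P(x,y,z)=\frac{K-y}{K-1}P(x,1,z)$ for $y\ge1$.

*The band.* On $\{y\le1\}$ the decrements are
$$\begin{aligned}
y=0:\quad&X_P=\alpha p_w+(1-\alpha)(e_w-e_{w+1}),\qquad Z_P=X_P+(1-\alpha)p_{K+z},\\
&Y_P=\alpha p_w+(1-\alpha)(p_{K+z}+e_w);\\
y=1:\quad&X_P=\alpha p_{w+1},\qquad Z_P=X_P+(1-\alpha)p_{K+z+1}.
\end{aligned}$$
They satisfy (3), because $w\le K+z$ and $p_{K+z}+e_w\le p_w$.

*Second differences.* The function $P$ is a residual on each of $\{y\le1\}$ and $\{y\ge1\}$. The only remaining condition is
$$P(x,1,z)\le(K-1)\,Y_P(x,0,z).\tag{5}$$
If $z\le K-2$, then $Y_P(x,0,z)=p_w=q^{\min(w,j)}$, and (5) follows from (4) because $H$ is nonincreasing. If $z\ge K-1$ and $w\ge K$, then $P(x,1,z)=\alpha H(w+1)\le(K-1)\alpha p_w$, which gives (5).

This leaves $(x,z)=(0,K-1)$, where
$$\kappa:=\frac{P(0,1,K-1)}{K-1}-Y_P(0,0,K-1)=Q(1-\alpha m)\Big(\frac{\alpha}{K-1}-(1-\alpha)\Big).$$
If $\kappa>0$, raise the single value $P(0,0,K-1)$ by $\kappa$, which restores (5). We check that nothing else fails. In this case $\eta<K/(K-1)$, so $m=1$ and $\kappa\le(1-\alpha)e_{K-2}$, where $e_{K-2}=\alpha Q/(K-1)$.

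- Only the $xz$, $yz$ and $zz$ differences based at $(0,0,K-2)$ decrease. The first was $e_{K-2}\ge\kappa$. The other two were $e_{K-2}+\alpha(1-\alpha)Q\ge2\kappa$. All three stay nonnegative.
- The edge entering the raised point now has decrement $p_{K-2}-\kappa\ge\alpha p_{K-2}$.
- The edges leaving it have decrements at most $\alpha Q+(1-\alpha)^2Q+\kappa\le Q$.

*Conclusion.* By (4), $P(0)=K$ and $P(K,0,0)=K(1-\rho_K)$, and clearly $P(0,K,0)=0$. Apply Lemma 2 to $F=K-P$ with $y^*=1$. For $w\ge2K$ the function $F$ is constant, so $G(x,y,z)=G(x,0,z)=h(w)=h(w+y)$. Every exceptional point therefore has $y\ge2$ and $y+z<3K$, so $b=3K/2$ works. □

### A.3 A family that conceals many optimal elements

We interpolate between two residuals. The first has the required values at $z=0$ and gains slack in (3) as $z$ grows. The second depends only on the level when $y$ is small, so it can be truncated at a fixed level.

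*Parameters.* Put $\gamma=(1-\alpha)/6$. Choose, in this order, a large integer $L\ge8\eta$, a small $\varepsilon>0$, a small $c\in(0,\varepsilon/2)$, and a large $K_0$. Each choice depends only on $\eta$ and the earlier ones. For $K\ge K_0$ put
$$\beta=1-\varepsilon,\quad a=\alpha\beta,\quad \xi=x/K,\quad t=z/K,\quad E=e^{-\alpha\xi-at},\quad M=(L+2)K.$$
All estimates below are for $t\le L+3$. Constants in $O(\cdot)$ depend only on $\eta$ and $L$, and those in $O_\eta(\cdot)$ only on $\eta$. The region is
$$\mathcal C=\{y\le\max(1,\ c\min(z,K))\}.$$

*Step 1: the first residual.* Let $p_s=q^{\min(s,j)}$ for $s\le K$ and $p_s=q^{s-m}$ for $s\ge K$. Let $R$ be linear between consecutive integers, with $R(0)=1$ and
$$(K-1)\big(R(w)-R(w+1)\big)=\begin{cases}\alpha p_{w+1},&w<j,\\ \alpha p_w,&w\ge j.\end{cases}$$
Then $R$ is convex and decreasing, and $|R'|\le1-q\le1/K$. At integers, $R(w)\le q^w$, with equality for $w\le j$. On our range, each of $p_w$, $R(w)$ and $-\eta KR'(w)$ equals $e^{-\alpha w/K}(1+O(1/K))$. Define
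$$A=\begin{cases}(K-y)R(x+\beta z),&y\ge1,\\ (K-1)R(x+\beta z)+R(\min(x,j)+\beta z),&y=0,\end{cases}$$
$$U=A+\gamma Ke^{-at}-2\varepsilon t(K-y).$$
The function $A$ is a residual on $\{y\ge1\}$ and on $\{y=0\}$. The decrement between these parts is $R(\min(x,j)+\beta z)$. It is nonincreasing in $x$ and $z$ and is at least $R(x+\beta z)$, so $A$ is a residual. The other two terms of $U$ also have nonnegative second differences. Moreover,
$$\begin{gathered}X_U=\alpha(1-y/K)E\,(1+O(1/K)),\qquad Y_U=E-2\varepsilon t+O(1/K),\\ Z_U=a(1-y/K)E+a\gamma e^{-at}+O(\varepsilon).\end{gathered}\tag{6}$$
These are nonnegative, so $U$ is a residual on our range.

*Step 2: the second residual.* Let $r=\lfloor\varepsilon K\rfloor$. Put $B(x,y)=Ke^{-a(x+y)/K}$ for $y\le r$, and
$$B(x,y)=B(K,r)+\frac{K-y}{K-r}\big(B(x,r)-B(K,r)\big)\qquad(y\ge r).$$
The $y$-decrement after $r$ is at most $B(x,r)(1-e^{-a})/(K-r)$, and the one just before $r$ is at least $B(x,r)a/K$. For small $\varepsilon$ we have $1-e^{-a}\le a(1-\varepsilon)$. So $B$ is a residual, with values in $[e^{-2}K,K]$. Hence
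$$V=(1-2\varepsilon)e^{-at}B(x,y)$$
is a residual for all $z\ge0$. Since $ae^{-a\xi}\le\alpha e^{-\alpha\xi}$, comparison with (6) gives
$$X_V\le\frac{1-2\varepsilon}{1-\varepsilon}\,\alpha(1-y/K)E\le X_U,\qquad Y_V\le\alpha E\le Y_U.\tag{7}$$

*Step 3: interpolation.* Fix a nonincreasing $C^2$ function $\Theta$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Put $\theta(z)=\Theta(t/L)$ and $P=\theta U+(1-\theta)V$. We show that $P$ is a residual. For $t\ge L$ it equals $V$, so assume $t<L$.

Conditions involving only $x$ and $y$ pass to convex combinations. By (7) and the monotonicity of $\theta$, both $X_P$ and $Y_P$ are nonincreasing in $z$. For the direction $z$, write $W=U-V$ and let $\Delta$ be the forward difference in $z$. Then
$$Z_P=\theta Z_U+(1-\theta)Z_V-\Delta\theta(z)\,W(z+1),\tag{8}$$
$$\Delta^2P=\theta\Delta^2U+(1-\theta)\Delta^2V+2\Delta\theta(z)\,\Delta W(z+1)+\Delta^2\theta(z)\,W(z+2).$$
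The term $\gamma Ke^{-at}$ of $U$ and the factor $e^{-at}$ of $V$ show that each of $Z_U$, $Z_V$, $K\Delta^2U$ and $K\Delta^2V$ is at least $c_1e^{-at}$, for some $c_1=c_1(\eta)>0$. Because $\varepsilon$ and $K_0$ are chosen after $L$, we also have $|W|=O_\eta(Ke^{-at})$ and $|\Delta W|=O_\eta(e^{-at})$. Finally, $|\Delta^i\theta|=O_\eta((LK)^{-i})$ for $i=1,2$. So both $Z_P$ and $K\Delta^2P$ are at least $(c_1-O_\eta(1/L))e^{-at}>0$.

*Step 4: the band for $U$.* Consider an edge in $\mathcal C$ of level $s<M$. By (6),
$$X_U/p_s=\alpha+O(\varepsilon),\qquad Y_U/p_s=1+O(\varepsilon),\qquad Z_U/p_s=\alpha+\alpha\gamma e^{\alpha\xi}+O(\varepsilon).$$
The last ratio lies in $[\alpha,(1+\alpha)/2]$. It remains to prove $X_U\ge\alpha p_s$ and $Y_U\le p_s$.

Suppose first that both ends of the edge have $y\le1$, and put $w=x+z$. By convexity,
$$X_U\ge(K-1)\big(R(w)-R(w+1)\big).$$
This is at least $\alpha p_s$ if $y=1$ or $w\ge j$. If $y=0$ and $w<j$, the factor $K-1$ improves to $K$, and $Kq\ge K-1$ gives the claim. For the $y$-edge,
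$$Y_U=R(\min(x,j)+\beta z)-2\varepsilon t\le R(\min(x,j)+z)\le q^{\min(x,j)+z}\le p_w.$$
The last step holds because the exponent is at least both $\min(w,j)$ and $w-m$.

Otherwise one end has $y\ge2$, so $(y+1)/K\le2ct$ at the lower end. Then $p_s=e^{-\alpha(\xi+t)}(1+O(ct))$, and for small $c$,
$$\frac{X_U}{\alpha p_s}=e^{\alpha\varepsilon t}(1+O(ct))\ge1,\qquad Y_U-p_s\le\alpha\varepsilon t-2\varepsilon t+O(ct)\le0 .$$

*Step 5: the band for $P$.* On $\mathcal C$ we have $V=(1-2\varepsilon)Ke^{-as/K}$. Each of its decrements there, divided by $p_s$, equals
$$\alpha(1-2\varepsilon)(1-\varepsilon)e^{\alpha\varepsilon s/K}(1+O(1/K)).$$
Wherever $\theta<1$, we have $\alpha s/K\ge\alpha L/2\ge4$, so this ratio lies in $[\alpha,(1+\alpha)/2]$. Thus $X_P$ and $Y_P$ satisfy (3). On $\mathcal C$ we also have $W=K(\gamma e^{-at}+O(\varepsilon))>0$. The last term of (8) is therefore nonnegative and $O_\eta(p_s/L)$, so $Z_P$ satisfies (3) as well.

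*Step 6: truncation.* Put $P_M=(1-2\varepsilon)Ke^{-aM/K}$, which is at most $\gamma K$ for large $L$. Let $F=P(0)-\max(P,P_M)$.

Points of $\mathcal C$ with level at least $M$ have $z\ge LK$, so $P=V$ there. Hence, on $\mathcal C$, we have $P=P_M$ at level $M$, $P\ge P_M$ below it, and $P\le P_M$ above it. Reset $p_s=0$ for $s\ge M$. Then $F$ satisfies (3) throughout $\mathcal C$, and Lemma 2 supplies $G$.

At $z=0$ we have $P=A+\gamma K$, with $A(0)=K$, $A(0,K,0)=0$ and $A(K,0,0)=Q(K-\alpha m)$. This gives the required values of $F$. For $z\ge M$ the function $F$ is constant, so $G=h(M)=h(s)$ there. Every exceptional point therefore has $y\ge2$ and $y>c\min(z,K)\ge cz/(L+2)$. Take $b=1+(L+2)/c$. □

### A.4 Proof of Theorem 1

Take $b$ from Lemma 3 and put $C=120b^2$. Run the algorithm against $h(|S|)$ and pad its output to a $K$-set $T$. For each query $S$, put $s=|S\setminus T|$ and $k=\max(2,\lceil s/b\rceil)$. Declare every $k$-subset of $S\setminus T$ forbidden.

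Keep each element of $N\setminus T$ independently with probability $\pi=2K/(n-K)\le4K/n$. Since $n\ge CK$, we have $eb\pi\le1$. The expected number of kept forbidden sets arising from one query is
$$\binom sk\pi^k\le(eb\pi)^k\le(eb\pi)^2\le CK^2/n^2.$$
Over all queries it is at most $K$. Delete one element from each kept forbidden set. In expectation at least $2K-K$ elements remain, so some $K$-set $O\subseteq N\setminus T$ contains no forbidden set.

Build the instance of Lemma 3 on $T$ and $O$. Every query receives the answer $h(|S|)$, so the output is contained in $T$ and has value at most $\rho_Kf(O)$. □

## B PROOFS FOR SECTION 3.2: BEATING GREEDY

Normalize $f(O)=K$.

### B.1 Greedy from an arbitrary first element

Let $S_0=\emptyset$ and $S_1=\{a\}$, and continue greedily to $T=S_K$. Put $\pi_t=g(S_{t+1})-g(S_t)$. Fix any $o\in O$ and define
$$\zeta_t=K-v(S_t+o)-\alpha g(S_{t+1}),\qquad\text{so that}\quad\zeta_0=K-f(o)-\alpha\big(g(a)-g(o)\big).$$
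For $1\le t<K$, monotonicity of $v$, the greedy choice and submodularity of $f$ give
$$\zeta_t\le\zeta_{t-1}-\alpha\pi_t,\qquad \zeta_t\le K-f(S_t+o)\le(K-1)\pi_t.\tag{9}$$
Combining these with weights $q$ and $1-q$ yields $\zeta_t\le q\zeta_{t-1}$.

By Lemma 1, $K-f(T)\le\zeta_{K-1}+(1-\alpha)f(o\mid T)$. Also $f(o\mid T)\le\pi_t$ for all $t\ge1$. Apply the first inequality of (9) at the $m-1$ steps after $j$, and then at step $j$. With $\mu=\eta-m\in[0,1)$, we obtain
$$K-f(T)\le\zeta_j+(1-\alpha m)\pi_j\le(1-\mu)\zeta_j+\mu\zeta_{j-1}.\tag{10}$$
For $\zeta_t=(K-1)q^t$, the right side equals $K(1-\rho_K)$.

### B.2 Proof of Theorem 2

*The algorithm.* Choose $q<q_1<q_2<1$ and an integer $d\ge1$ with $q_2^d\ge2Kq_1^d$. Put $c=(1-q_2)/(K-1)$, and let $\varepsilon>0$ be small in terms of $K$ and $\eta$.

Split $N$ into $K-1$ nearly equal parts. Query all singletons and all pairs inside a part. There are at most $n^2/(2(K-1))$ such pairs. Let $p=\max_eg(e)$. Let $\lambda(e)$ be the largest $g(e'\mid e)$ over $e'$ in the part of $e$, or $0$ if $e$ is alone. Start from an element $a$ that maximizes
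$$g(a)+\varepsilon p^{1-d}\lambda(a)^d,$$
and continue greedily. The singletons and the greedy steps take $nK-\binom K2$ queries.

*The analysis.* We have $1\le p\le\eta K$ and $\lambda(e)\le\eta K$. With $\varepsilon_0=\varepsilon(\eta K)^d$, every $o\in O$ satisfies
$$g(a)-g(o)\ge\varepsilon p^{1-d}\big(\lambda(o)^d-\lambda(a)^d\big)\ge-\varepsilon_0.\tag{11}$$

*Case 1: some $o\in O$ has $f(o)\ge1+c$.* For this $o$, we get $\zeta_0\le K-1-c+\varepsilon_0$.

*Case 2: $\pi_1\ge q_1$.* Take $o$ with $f(o)\ge1$. Then $\zeta_0\le K-1+\varepsilon_0$, and by (9),
$$\zeta_1\le(K-1)q-\alpha(q_1-q)+\varepsilon_0.$$

*Case 3: neither holds.* Two elements $o,o'$ of $O$ share a part, and
$$\lambda(o)\ge f(o'\mid O\setminus\{o'\})\ge K-(K-1)(1+c)=q_2.$$
On the other hand, $\lambda(a)\le\pi_1<q_1$. Average (11) over $O$, and note that the singletons of $O$ have average value at least $1$. Some element of $O$ therefore has
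$$\zeta_0\le K-1-\alpha\varepsilon(\eta K)^{1-d}q_1^d.$$

For small fixed $\varepsilon$, in each case (10) and $\zeta_t\le q\zeta_{t-1}$ put $K-f(T)$ below $K(1-\rho_K)$ by a positive amount that depends only on $K$ and $\eta$. □

## C PROOFS FOR SECTION 3.3: THE LOWER BOUND

Put $r=\tau-1$, so that $1\le r<\alpha K$. Use the counts $(x,y,z)$ of Appendix A, with level $s$. Let $I=\min(z,1)$. For small $\varepsilon>0$ and $\varepsilon'=\eta K\varepsilon$, define
$$F=\alpha(x+z)+y+\varepsilon\big[\min(s,r)+(y-r)_+(1-x-I)\big]+\varepsilon'(2K-y)I.$$
Its increments are
$$\begin{aligned}
\Delta_xF&=\alpha+\varepsilon\mathbf 1[s<r]-\varepsilon(y-r)_+,\\
\Delta_yF&=1+\varepsilon\mathbf 1[s<r]+\varepsilon\mathbf 1[y\ge r](1-x-I)-\varepsilon'I,\\
\Delta_zF&=\alpha+\varepsilon\mathbf 1[s<r]+\mathbf 1[z=0]\big(\varepsilon'(2K-y)-\varepsilon(y-r)_+\big).
\end{aligned}$$
They are positive and nonincreasing in every coordinate. For $\Delta_yF$ at the step from $y=r-1$ to $y=r$, this uses $1-x-I\le\mathbf 1[x+z=0]$. So $F$ is admissible.

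Let $\mathcal C=\{y\le r\}\cup\{z\ge2K\}$. Let $p_s$ be $1+\varepsilon$ for $s<r$, then $1$ for $r\le s<2K$, and $1-\varepsilon'$ afterwards. For small $\varepsilon$, only the bounds $\Delta_xF,\Delta_zF\ge\alpha p_s$ and $\Delta_yF\le p_s$ in (3) need checking.

- If $s<2K$, the edge lies in $\{y\le r\}$, and the bounds are immediate.
- If $s\ge2K$, then $\Delta_xF$ and $\Delta_zF$ are at least $\alpha-\varepsilon K=\alpha p_s$. A $y$-edge at such a level has $z\ge1$, so $\Delta_yF\le1-\varepsilon'$.

Lemma 2 now applies. Since $r<\alpha K$,
$$\frac{F(K,0,0)}{F(0,K,0)}=\frac{\alpha K+\varepsilon r}{(1+\varepsilon)K}<\alpha.$$

Run the algorithm against $h(|S|)$, pad its output to $T$, and draw the $K$-set $O$ uniformly from $N\setminus T$. A query outside $\mathcal C$ has fewer than $3K$ elements outside $T$, and at least $\tau$ of them lie in $O$. For a fixed query this has probability at most $\binom{3K}\tau(K/(n-K))^\tau$. For small $c$, a union bound over $cn^\tau$ queries leaves a choice of $O$ on which the run is unchanged. This proves Theorem 3(ii). □

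## D PROOFS FOR SECTION 3.4: THE RANDOMIZED PRICE

For $u\in[0,1]$ put
$$A=K-u,\qquad\lambda_i=(1-u)\big(K-(K-1)q^i\big),\qquad\gamma_i=(1-u)K(1-q^i).$$
Direct substitution gives $A-\lambda_i=(K-1)(u+(1-u)q^i)$ and
$$\lambda_{i-1}=\alpha\gamma_i+(1-\alpha)\lambda_i,\qquad K\lambda_i-(K-1)\gamma_i=K(1-u).\tag{12}$$
For $t>K$ define
$$D(u,t)=\min_{0\le i<K}\frac{A-\lambda_i}{\chi(t-i)},\qquad\Phi(u,t)=\alpha Ku+A-(t-K)D(u,t).$$
Then $K\sigma_K=\inf\Phi$. As $t\to\infty$, $\Phi$ tends to $\alpha Ku+\lambda_{K-1}$, uniformly in $u$. In particular, $\sigma_K\le\alpha$.

### D.1 The sequence bound

Consider sequences $f_x,\varphi_x,\omega_x$, indexed by $x\ge0$, and the following conditions.

- (P1) $f_0=0$ and $\omega_0=K$. Both $f$ and $\omega$ are concave and nondecreasing, and $0\le f_x\le\varphi_x\le\omega_x\le K(x+1)$.
- (P2) $\omega_x\le K\varphi_x-(K-1)f_x$.
- (P3) $s_x:=\alpha f_{x+1}+(1-\alpha)\varphi_{x+1}-\varphi_x\ge0$.

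**Lemma 4.** *Conditions (P1)–(P3) imply $f_K\ge K\sigma_K$.*

*Proof.* Let $c=\min\{\alpha,(\omega_K-K)/K\}$ and $u=\eta c$. By concavity, $\omega_x\ge K+cx$ for $x\le K$. If $u<1$, then also $\omega_x\le K+cx$ for $x\ge K$.

Put $f'_x=f_x-cx$ and $\varphi'_x=\varphi_x-cx-u$. These still satisfy (P3), and $K\varphi'_x-(K-1)f'_x\ge K(1-u)$ for $x\le K$. Hence
$$\varphi'_0\ge1-u,\qquad\varphi'_x\ge q\varphi'_{x-1}+(1-q)K(1-u)\quad(1\le x\le K).$$
It follows that $\varphi'_i\ge\lambda_i$ for $i\le K$.

Let $\ell$ be an affine majorant of $f'$ with $\ell(K)=f'_K=f_K-\alpha Ku$, and let $D$ be its slope. Iterating (P3) gives $\lambda_i\le\mathbb E\ell(i+\Gamma)=\ell(i+\eta)$ for $i<K$. There are three cases.

If $u=1$, then $\ell$ is nonnegative at $\eta$ and at $K-1+\eta$, hence at $K$. So $f_K\ge\alpha K\ge K\sigma_K$.

If $D\le0$ or $\ell(K)\ge A$, then $\ell(K)\ge\lambda_{K-1}$. So $f_K\ge\lim_{t\to\infty}\Phi(u,t)$.

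Otherwise $u<1$ and $\ell(x)=A-D(t-x)$, with $D>0$ and $t>K$. Iterate (P3) only up to index $\lfloor t\rfloor$, where $\varphi'\le A$. This gives
$$\lambda_i\le\mathbb E\min\{\ell(i+\Gamma),A\}=A-D\chi(t-i).$$
Thus $D\le D(u,t)$ and $f_K\ge\Phi(u,t)$. □

### D.2 Proof of Theorem 4(i)

*The weights.* Restrict the sequences to indices $x\le L$, and let $\mathcal P_L$ be the polytope defined by (P1) and (P2). The linear program that minimizes $f_K$ over $\mathcal P_L$ subject to (P3) is feasible, as $(\alpha x,\alpha x+1,\alpha x+K)$ shows.

For large $L$, its value is at least $K\sigma_K-\delta$. Otherwise, since each coordinate is bounded, a diagonal subsequence of minimizers would converge to sequences that contradict Lemma 4. Linear programming duality now gives weights $w_x\ge0$, depending only on $K,\eta,\delta$, such that
$$f_K\ge K\sigma_K-\delta+\sum_{x<L}w_xs_x\qquad\text{on }\mathcal P_L.\tag{13}$$

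*The algorithm.* For a distribution $\nu$ on $N$, let $B_x$ be the set formed by the first $x$ independent samples. Define
$$\Psi(\nu)=\sum_{x<L}\frac{w_x}{x+1}\,\mathbb Eg(B_{x+1}),\qquad d_e(\nu)=\sum_{x<L}w_x\big(\mathbb Eg(B_x+e)-\mathbb Eg(B_{x+1})\big).$$
Then $d_e(\nu)$ is the derivative of $\Psi((1-\theta)\nu+\theta\mathbf 1_e)$ at $\theta=0$.

Let $p=\max_eg(e)$. Since $0\le g(S)\le\eta Lp$ for $|S|\le L$, both $\Psi$ and its second derivative in $\theta$ are bounded in absolute value by $C'p$, for a constant $C'=C'(K,\eta,\delta)\ge\delta$.

Start from a point mass. While some $d_e(\nu)$ exceeds $\delta p$, move towards $e$ with $\theta=\delta/C'$. At the end, output $B_K$. Each move raises $\Psi$ by at least $\delta^2p/(2C')$. The number of moves and the support of $\nu$ are therefore bounded independently of $n$, and all expectations can be computed exactly with $O_{K,\eta,\delta}(n)$ queries.

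*The guarantee.* Normalize $f(O)=K$, so that $p\le\eta K$. Let $o$ be uniform in $O$ and put
$$f_x=\mathbb Ef(B_x),\qquad\varphi_x=\mathbb Ef(B_x+o),\qquad\omega_x=\mathbb Ef(B_x\cup O).$$
Monotonicity and submodularity give (P1) and (P2). By (1),
$$\varphi_{x+1}-\varphi_x\ge\alpha\,\mathbb E\big[g(B_{x+1}+o)-g(B_x+o)\big],$$
$$\varphi_{x+1}-f_{x+1}\le\mathbb E\big[g(B_{x+1}+o)-g(B_{x+1})\big].$$
Subtracting $\alpha$ times the second inequality from the first gives $s_x\ge\alpha\,\mathbb E[g(B_{x+1})-g(B_x+o)]$. At termination, therefore, $\sum_xw_xs_x\ge-\alpha\delta p\ge-\delta K$. By (13), the ratio is at least $\sigma_K-2\delta$. Replace $\delta$ by $\delta/2$. □

### D.3 Proof of Theorem 4(ii)

Here $x=|S\setminus O|$ and $y=|S\cap O|$, and there is no third count. Suppose that $G=h(|S|)$ on every permitted query, unless $y\ge2$ and $|S|$ is below a constant independent of $n$.

Fix the algorithm's random bits, run it against $h$, and draw $O$ uniformly. With $o(n^2)$ queries, the probability that some query is exceptional or that the output meets $O$ is $o(1)$. Averaging over the random bits bounds the ratio by $F(K,0)/F(0,K)+o(1)$.

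For queries of size at most $K$, use the functions of Appendix A.2 at $(\min(x,K),y,0)$. They give the bound $\rho_K$.

For arbitrary queries, fix $(u,t)$. We construct instances whose ratio is at most $\Phi(u,t)/K$, up to an arbitrarily small loss. The pair $F=\alpha x+y$, $G=x+y$ gives $\alpha$, so we may assume $\Phi(u,t)<\alpha K$.

*Step 1: a line.* Let the minimum $D=D(u,t)$ be attained at $i$. Put
$$\ell(x)=A-D(t-x),\qquad\Lambda(x)=\mathbb E\min\{\ell(x+\Gamma),A\}.$$
The function $\Lambda$ is concave on the reals, and $\Lambda(x-1)=\alpha\ell(x)+(1-\alpha)\Lambda(x)$ for $x\le t$. Also $\Lambda(x)\ge\lambda_x$ at integers $0\le x<K$, with equality at $i$. We arrange that
$$\ell(i)\ge\gamma_i,\qquad\ell(i+1)\le\gamma_{i+1},\qquad\Lambda(i)\ge\lambda_i.\tag{14}$$
Comparing the recursion with (12) gives the first inequality if $i\ge1$, and the second if $i\le K-2$.

If $i=0$, the affine function $\ell(x)-\alpha(1-u)x$ is nonnegative at $\eta$, because $\ell(\eta)\ge\Lambda(0)=1-u$. It is negative at $K$, because $\Phi<\alpha K$. So $\ell(0)\ge0=\gamma_0$.

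If $i=K-1$ and $\ell(K)>\gamma_K$, then $u<1$. Replace $\ell$ by the line through $(K-1,\gamma_{K-1})$ and $(K,\gamma_K)$, and redefine $D$, $t$ and $\Lambda$ accordingly. This lowers $\ell(K)$ and keeps $D>0$ and $t>K$. The new line dominates $\gamma$ at the integers, and so does $A$. Hence $\Lambda(i)\ge\mathbb E\gamma_{i+\Gamma}=\lambda_i$, and (14) holds.

*Step 2: the sequences.* Put $f'_x=\gamma_x$ for $x\le i$ and $f'_x=\min\{\ell(x),A\}$ for $x>i$. By (14), $f'$ is concave and nondecreasing. So is $\varphi'_x=\mathbb Ef'_{x+\Gamma}$, which equals $\Lambda(x)$ for $x\ge i$. We claim that
$$K\varphi'_x-(K-1)f'_x\ge K(1-u)\qquad\text{for all }x.\tag{15}$$
For $x\le i+1$, (12) and (14) give $\varphi'_x\ge\lambda_x$ and $f'_x\le\gamma_x$, which imply (15). For $x\ge t$, the left side equals $A\ge K(1-u)$. In between, use the concavity of $K\Lambda-(K-1)\ell$.

*Step 3: the instance.* Fix $\delta\in(0,1)$. Choose an integer $M>t$ with $\mathbb E\min(\Gamma,M-t)\ge(1-\delta)\eta$. Define
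$$f_x=f'_x+\alpha u\min(x,M),\qquad\varphi_x=\mathbb Ef_{x+\Gamma},\qquad p_x=\varphi_x-f_x,$$
$$F(x,0)=f_x,\qquad F(x,y)=\varphi_x+(1-\delta)\frac{y-1}{K-1}(A-\varphi'_x)\quad(y\ge1).$$
Each $F(\cdot,y)$ is concave and nondecreasing, because the total coefficient of $\varphi'_x$ in it is nonnegative.

Let $d_x=f_{x+1}-f_x$. Then $p_x=\sum_{k\ge0}(1-\alpha)^kd_{x+k}$. So all $y$-increments are nonnegative and nonincreasing in $x$. For $x\le t$, (15) gives
$$p_x\ge(1-\delta)(\varphi'_x-f'_x+u)\ge(1-\delta)\frac{A-\varphi'_x}{K-1}.$$
For $x\ge t$ the right side is zero. Thus $F$ is also concave in $y$, and it is admissible.

The increments at level $x$ inside $\{y\le1\}$ are $d_x$, $p_x$ and $\varphi_x-\varphi_{x-1}=\alpha p_x$. All three lie in $[\alpha p_x,p_x]$, so Lemma 2 applies. Since $F$ is constant for $x\ge M$, exceptional sets have fewer than $M+K$ elements. Finally, $F(K,0)\le\Phi(u,t)$ for the original pair $(u,t)$, and $F(0,K)\ge(1-\delta)(u+A)=(1-\delta)K$. Let $\delta\to0$ and take the infimum over $(u,t)$. □

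### D.4 Proof of Theorem 4(iii), and the example

For any $(u,t)$, let $D=D(u,t)$ and $\ell(x)=A-D(t-x)$. Then $D\ge(K-1)q^{K-1}/t$, and for $0\le i<K$,
$$\lambda_i\le\mathbb E\min\{\ell(i+\Gamma),A\}\le\ell(i+\eta)-D\,\mathbb E(\Gamma-t)_+.\tag{16}$$
Combine $i=j$ and $i=j-1$ with weights $1-(\eta-m)$ and $\eta-m$. The weighted mean of $i+\eta$ is $K$, so
$$\Phi(u,t)\ge K\big(u\alpha+(1-u)\rho_K\big)+D\,\mathbb E(\Gamma-t)_+.$$
In particular, $\sigma_K\ge\rho_K$. A sequence along which $\Phi\to K\rho_K$ would need $u\to0$ and $t\to\infty$. Along such a sequence, however,
$$\Phi\to K-(K-1)q^{K-1}>K-(K-\alpha)q^{K-1}\ge K\rho_K.$$
Hence $\sigma_K>\rho_K$. □

For $K=3$ and $\eta=3/2$, the choice $u=0$, $t=84/13$ gives $\Phi/3=523/928$. For the converse, use the first inequality of (16) at $i=1$ and $i=2$. Bound the minimum by $\ell$ at arguments up to $6$, and by $A$ afterwards. This gives
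$$242\,\ell(3)-126D\ge361.5-363.5u,\qquad80\,\ell(3)+36D\ge148.875-150.875u.$$
Twice the first inequality plus seven times the second yields $1044\,\ell(3)\ge1765.125-1783.125u$. So $\Phi=2u+\ell(3)\ge1765.125/1044$, and $\sigma_3(3/2)=523/928$.
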